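# The Sharp Asymptotic Number of Rays for Golden Angle Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golden angle sampling allows Fourier data to be collected one ray at a time. We determine how many rays are needed for stable inversion as the resolution grows, for an object with fixed compact support strictly inside the field of view. Under a mild regularity condition, the sharp threshold is governed by the largest measure of a hyperplane section of the support in each direction, where sections aliased by the radial step are counted together. In every dimension we construct a single sequence of golden angle type, with angular density adapted to the support, all of whose windows are stable with $1+\varepsilon$ times the fewest rays possible for the given radial nodes. The construction works exactly when the increment is badly approximable. In the plane, equally spaced rays can require arbitrarily many times more data. These results hold for linogram domains, and for polar domains when the unsampled corners of the spectrum are supplied. For linograms, the same data stably determine a nonnegative image by a convex program that does not use its support.

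## 1. Introduction

Throughout, $d\ge2$ is the dimension, $k:=d-1$ and $e(t):=\exp(2\pi\imath t)$. An image is a finitely supported complex array $\boldsymbol x=(x_p)_{p\in\mathbb Z^d}$. Given a positive even integer $M$, the number of samples per ray, we write its Discrete-Time Fourier Transform as
$$X(\xi):=\sum_p x_p\,e(-\langle p,\xi\rangle/M),\qquad \xi\in\mathbb R^d.$$
This function is $M\mathbb Z^d$-periodic, and $\int_{Q_M}|X|^2=M^d\|\boldsymbol x\|_2^2$ for $Q_M:=[-M/2,M/2)^d$.

Helou, Zibetti, Axel, Block, Regatte and Herman [1] introduced the Golden Angle Linogram Fourier Domain (GALFD). Its points lie on concentric squares, and its rays follow the golden angle order used in Magnetic Resonance Imaging (MRI) [2]. They gave a fast method for evaluating $X$ on this domain and proposed a three-dimensional version as future work. Since rays can be added one at a time, a basic question is when the acquisition may stop: how many rays determine the image stably, and how many more is this than the best non-incremental design needs?

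We answer this question in the limit $M\to\infty$, for a fixed compact support strictly inside the field of view. The main findings are the following.

- For regular supports (Subsection 1.3) there is a sharp threshold, the same for every window of consecutive rays. It is determined by the measures of the sections of the support (Theorems 2 and 3).
- With an angular density adapted to such a support, this threshold is within a factor $1+\varepsilon$ of the minimum over all sets of rays with the same radial nodes. Incremental sampling is thus asymptotically free, in any dimension (Corollary 1).
- If the increment is not badly approximable, no constant oversampling factor gives stability at all resolutions (Theorem 4).
- In the plane, equally spaced rays are limited by the diameters of the sections. For thin objects they are worse than the golden angle by an arbitrarily large factor (Theorem 4 and Subsection 4.1).
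- On linograms, a nonnegative image can be recovered above the threshold without knowing its support (Theorem 5).

Angular sampling conditions for equally spaced rays are classical [3]; a microlocal account is given in [4]. For irregular rays, the available sufficient conditions bound the largest gap [5]. They cannot give the sharp count for incremental sampling, because for any infinite sequence on a circle the ratio of the largest to the mean gap has upper limit at least $1/\ln2$ [6]. Badly approximable increments are known to characterize quasi-uniform Kronecker sequences [7], which gives the right order of magnitude only. Sharp rates are known for parallel lines [8] and for spirals [9], for convex supports.

Sets that sample every compact spectrum of measure less than their density were discovered by Olevskii and Ulanovskii (see [10]). Matei and Meyer [11] proved that simple quasicrystals have this property, and their theorem is our main tool. We observe that a window of golden angle rays, cut transversally and magnified, converges to a simple quasicrystal whose internal coordinate is the acquisition time. We pass to this limit by Beurling's method of weak limits [12], as is also done in [9].

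### 1.1. Radial Fourier Domains

We treat two geometries together. In the *linogram case* $\|\cdot\|$ is the maximum norm on $\mathbb R^d$, and in the *polar case* it is the Euclidean norm. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.

A *direction* is a vector with $\|v\|=1$, identified with $-v$. A finite set $\mathfrak V$ of directions defines the domain
$$\mathfrak D:=\{rv:\ v\in\mathfrak V,\ r\in\mathbb Z+\tfrac12,\ |r|<M/2\}.$$
The corner set $\mathfrak C_M:=\{\xi\in Q_M:\|\xi\|>M/2\}$ is empty in the linogram case. In the polar case no ray reaches it, and we regard the data there as supplied. For weights $w\ge0$ on $\mathfrak D$ put
$$\mathcal E(\boldsymbol x):=M^{-d}\Big(\sum_{\xi\in\mathfrak D}w(\xi)|X(\xi)|^2+\int_{\mathfrak C_M}|X|^2\Big).$$

A *support* is a compact set $\Omega\subset\{\|z\|<1/2\}$ with nonempty interior $\Omega^\circ$. Let $\mathbb I_M(\Omega)$ be the space of images with $x_p=0$ whenever $p/M\notin\Omega$. We denote by $K_\Omega(\mathfrak V,M)\in[1,\infty]$ the infimum of those $K$ for which some weights give
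$$K^{-1}\|\boldsymbol x\|_2^2\le\mathcal E(\boldsymbol x)\le K\|\boldsymbol x\|_2^2,\qquad \boldsymbol x\in\mathbb I_M(\Omega).\tag{1}$$
In the linogram case this is the condition number of the Discrete Fourier Transform over $\mathfrak D$, restricted to $\mathbb I_M(\Omega)$, under the best density compensation.

### 1.2. Golden Angle Domains in Any Dimension

An *atlas* consists of finitely many closed axis-parallel boxes $U_l$ tiling $[0,1]^k$ and injective maps $\Phi_l:U_l\to\{\|v\|=1\}$ with the following properties.

- Each $\Phi_l$ is $C^1$ and has rank $k$, up to the boundary. In the linogram case it takes values in a single face of the cube.
- Every direction equals $\pm\Phi_l(u)$ for some pair $(l,u)$. This pair is unique when $u$ is interior to $U_l$.

We write $\Phi$ for the combined map, with any choice on common boundaries. Given an increment $\alpha\in\mathbb R^k$, a *window* of length $N$ is a set of directions
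$$v_J:=\Phi(\{\beta+J\alpha\}),\qquad J=0,\dots,N-1,\tag{2}$$
where $\beta\in\mathbb R^k$ and braces denote fractional parts. Any $N$ consecutive terms of the infinite sequence form a window. The increment is *badly approximable* if, for some $c>0$,
$$|J|\operatorname{dist}(J\alpha,\mathbb Z^k)^k\ge c,\qquad |q|^k\operatorname{dist}(\langle q,\alpha\rangle,\mathbb Z)\ge c\tag{3}$$
for all nonzero $J\in\mathbb Z$ and $q\in\mathbb Z^k$. By Khintchine's transference principle, either condition implies the other [13]. They hold whenever $1,\alpha_1,\dots,\alpha_k$ is a basis of a real number field.

The GALFD of [1], with its default radial offset and frequencies scaled by $M/(2\pi)$, is the case $d=2$, $\alpha=(\sqrt5-1)/2$. Writing $\theta=\pi/4+\pi u$, its atlas is $\Phi_1=(\cot\theta,1)$ on $[0,\frac12]$ and $\Phi_2=(1,\tan\theta)$ on $[\frac12,1]$. Polar golden angle sampling has $\Phi(u)=(\cos\pi u,\sin\pi u)$. For $d=3$ one may use the golden means $\alpha=(g^2,g)$ of [14], where $g^3+g=1$. The spherical coordinates of [14] are singular at the pole and do not form an atlas, but the faces of the cube provide one.

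### 1.3. The Section Function

For an open or compact set $\Sigma\subset\{\|z\|<1/2\}$ define
$$\rho_\Sigma(v):=\sup_{t\in\mathbb R}\ \sum_{m\in\mathbb Z}\frac{\operatorname{vol}_k\{z\in\Sigma:\langle z,v\rangle=t+m\}}{|v|}.$$
The sum collects the sections aliased by the radial step. In the polar case it has at most one nonzero term, so $\rho_\Sigma(v)$ is the measure of the largest section orthogonal to $v$. A support is *regular* if $\rho_\Omega=\rho_{\Omega^\circ}$. This holds, for example, if $\partial\Omega$ meets every hyperplane in a set of $k$-dimensional measure zero.

Let $T(u):=[D\Phi(u),\Phi(u)]$, an invertible $d\times d$ matrix, and let $j(u):=|\det T(u)|$. Then $dv=j(u)\,du$ is surface measure on the set of directions. The threshold will be expressed through
$$\kappa(\Sigma):=\max_l\ \sup_{u\in U_l}\ j(u)\,\rho_\Sigma(\Phi_l(u)).$$

Section 2 proves a local sampling inequality. Section 3 derives the sufficient and the necessary conditions. Section 4 gives explicit thresholds and treats unknown supports, and Section 5 concludes. The appendices contain the known results that we use.

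## 2. Mathematical Foundations

We write $\hat f(\xi)=\int f(z)e(-\langle z,\xi\rangle)\,dz$. For compact $\Sigma$, let $\Sigma_\delta$ be its closed $\delta$-neighborhood, and let $\mathcal B(\Sigma)$ be the space of bounded Fourier transforms of distributions supported in $\Sigma$. The letter $C$ denotes constants that may change from line to line. Labels (A1)–(A4) refer to Appendix A.

We need the following form of the theorem of Matei and Meyer [11]. Its short proof is recalled in Appendix B.

**Theorem 1 (Matei–Meyer).** *Let $L\subset\mathbb R^k\times\mathbb R$ be a lattice of covolume $1/\kappa$ such that neither $L$ nor its dual $L^*$ has a nonzero vector with last coordinate zero. For $\gamma\in\mathbb R^{k+1}$ put*
$$\Lambda_\gamma:=\{\lambda:(\lambda,\tau)\in\gamma+L\text{ for some }0<\tau<1\}.$$
*If $h\in C_c^\infty(\mathbb R^k)$, $|\operatorname{supp}h|<\kappa$ and $\hat h$ vanishes on $\Lambda_\gamma$, then $h=0$.*

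The matrix $T$ describes the local geometry of the rays. If $r_i\to\infty$, $u_i\to u$ and $\lambda_i\to\lambda$, with $u_i$ and $u_i+\lambda_i/r_i$ in one box, then for fixed $s$
$$(r_i+s)\,\Phi(u_i+\lambda_i/r_i)-r_i\Phi(u_i)\longrightarrow T(u)(\lambda,s).\tag{4}$$
In the dual coordinates, the sections of $\Sigma$ are
$$E_\Sigma(u,t):=\bigcup_{m\in\mathbb Z}\{a\in\mathbb R^k:(a,t+m)\in T(u)^{\mathsf T}\Sigma\}.\tag{5}$$

**Lemma 1.** *Let $\Sigma\subset\{\|z\|<1/2\}$ be open or compact. The union (5) is disjoint, and*
$$\sup_t|E_\Sigma(u,t)|=j(u)\rho_\Sigma(\Phi(u)).$$
*On each box this function of $u$ is bounded. It is lower semicontinuous if $\Sigma$ is open. If $\Sigma$ is compact, it is upper semicontinuous and $\kappa(\Sigma_\delta)\to\kappa(\Sigma)$ as $\delta\to0$.*

*Proof.* Suppose that $z,z'\in\Sigma$ and $T^{\mathsf T}(z-z')=(0,m)$. Then $z-z'$ is normal to the face or sphere at $v=\Phi(u)$, and $\langle z-z',v\rangle=m$. In both geometries this gives $|m|=\|z-z'\|<1$, which proves disjointness.

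The map $T^{\mathsf T}$ multiplies volumes by $j$. It takes the slab $t\le\langle z,v\rangle\le t+1$, of thickness $1/|v|$, to a slab of thickness one. Hence it multiplies the measures of sections by $j/|v|$, which gives the formula. The sets (5) are uniformly bounded.

If $\Sigma$ is open, every compact subset of $E_\Sigma(u,t)$ lies in $E_\Sigma(u',t)$ for $u'$ near $u$. This gives lower semicontinuity. If $\Sigma$ is compact, the map $(\delta,u,t)\mapsto E_{\Sigma_\delta}(u,t)$ has a closed graph, so an open set containing one of its values contains all nearby values. The measure is therefore upper semicontinuous in $(\delta,u,t)$. The remaining claims follow because $U_l\times\mathbb R/\mathbb Z$ is compact. ∎

At the edges of the cube, at the boundaries of the boxes and at the ends of the rays, a single quasicrystal describes the samples on one side only. The next lemma moves a function away from such places while keeping its zeros.

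**Lemma 2.** *Let $G\in\mathcal B(\Sigma)$ be nonzero, let $\mathcal K\subset\mathbb R^d$ be an open orthant, and let $\delta>0$. There are $G_i\in\mathcal B(\Sigma+[-\delta,\delta]^d)$ and points $\zeta_i$ such that $G_i$ vanishes wherever $G$ does,*
$$|G_i(\zeta_i)|=\|G_i\|_\infty=1,\qquad\operatorname{dist}(\zeta_i,\mathbb R^d\setminus\mathcal K)\to\infty.$$

*Proof.* Let $\omega\in\{\pm1\}^d\cap\mathcal K$. By analyticity there is $\xi_0\in\mathcal K$ with $G(\xi_0)\ne0$. By (A1), the function $s\mapsto G(\xi_0+s\omega)$ has a finite logarithmic integral, so it cannot decay exponentially as $s\to\infty$. Hence there are $s_i\to\infty$ such that $c_i:=\xi_0+s_i\omega$ satisfies $|G(c_i)|\ge\exp(-o(s_i))$.

Put $n_i:=\lfloor\delta s_i\rfloor$ and
$$\psi_i(\xi):=\prod_{\nu=1}^d\left(\frac{\sin(2\pi\delta\xi_\nu/n_i)}{2\pi\delta\xi_\nu/n_i}\right)^{n_i}.$$
Then $\psi_i\in\mathcal B([-\delta,\delta]^d)$, $\psi_i(0)=1$, and $|\psi_i|\le\pi^{-n_i}$ outside $[-s_i/2,s_i/2]^d$. For large $i$, the function $G\,\psi_i(\cdot-c_i)$ therefore attains its maximum modulus at a point $\zeta_i\in c_i+[-s_i/2,s_i/2]^d$. Since $c_i+[-s_i,s_i]^d\subset\mathcal K$, normalizing this function gives $G_i$. ∎

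To a window (2) and a radius $R$ we associate the measure
$$\mu_R:=\sum_{r\in\mathbb Z+\frac12,\ |r|\le R}\ \sum_{J=0}^{N-1}\frac{|r|^k}{N}\,\delta_{rv_J}.$$

**Lemma 3.** *If $\alpha$ is badly approximable, $\kappa>0$ and $N\ge\kappa R^k$, then every ball of radius one has $\mu_R$-measure at most a constant depending only on $\alpha$, $\kappa$ and the atlas.*

*Proof.* Only boundedly many values of $r$ contribute. Each $\Phi_l$ is bi-Lipschitz, so for fixed $r$ the contributing parameters in $U_l$ lie in a set of diameter $C/|r|$. By (3) they are separated by $C^{-1}N^{-1/k}$. There are thus at most $C(1+N/|r|^k)$ of them, and their total weight is at most $C(1/\kappa+1)$. ∎

We now come to the central estimate.

**Proposition 1.** *Let $\alpha$ be badly approximable, let $\Sigma\subset\{\|z\|<1/2\}$ be compact, and let $\kappa>\kappa(\Sigma)$. There are $C$ and $R_0$ such that, for $R\ge R_0$ and every window of length $N\ge\kappa R^k$,*
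$$\|F\|_\infty^2\le C\int|F|^2\,d\mu_R$$
*whenever $F\in\mathcal B(\Sigma)$ attains its maximum modulus at a point $\zeta$ with $\|\zeta\|\le R+2d$.*

*Proof.* Otherwise there are $R_i\to\infty$, windows given by $\beta_i$ and $N_i\ge\kappa R_i^k$, and $F_i\in\mathcal B(\Sigma)$ with
$$|F_i(\zeta_i)|=\|F_i\|_\infty=1,\qquad\|\zeta_i\|\le R_i+2d,\qquad\epsilon_i:=\int|F_i|^2d\mu_{R_i}\to0.$$
We pass to subsequences freely. All limits of functions are locally uniform, by (A1).

*Step 1: the center of the domain.* Suppose that $\zeta_i$ is bounded. Then $F_i\to F\ne0$. For fixed $r\in\mathbb Z+\frac12$ we have $N_i^{-1}\sum_J|F_i(rv_J)|^2\to0$. The parameters of the windows become equidistributed by (A4), so $F(rv)=0$ for every direction $v$.

In the polar case, (A1) applied to each line through the origin gives $F=0$. In the linogram case, $F$ vanishes by analyticity on all hyperplanes $\xi_d\in\mathbb Z+\frac12$, and (A1) applied to the lines parallel to the last axis gives $F=0$. This is a contradiction, so we may assume that $\|\zeta_i\|\to\infty$.

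*Step 2: choice of a subwindow.* Replace $F_i$ by $\overline{F_i(-\,\cdot)}$ if necessary, and move $\zeta_i$ by a bounded amount. We may then assume that
$$\zeta_i=r_i\Phi_l(u_i),\qquad r_i\in\mathbb Z+\tfrac12,\qquad r_i\le R_i,\qquad r_i\to\infty,\qquad u_i\to u\in U_l,$$
and that $F_i(\zeta_i+\cdot)\to F\ne0$.

Put $n_i:=\lceil\kappa r_i^k\rceil\le N_i$. The window contains at least $N_i/(2n_i)$ disjoint blocks of $n_i$ consecutive rays. One of these blocks satisfies
$$\sum_{J\text{ in the block}}\ \sum_{r_i/2\le r\le r_i}|F_i(rv_J)|^2\le2^{k+1}\epsilon_i\,n_i/r_i^k\longrightarrow0.\tag{6}$$
After changing $\beta_i$, this block is $0\le J<n_i$.

*Step 3: the limiting quasicrystal.* As in Dani's correspondence [15], consider the lattices
$$L_i:=\{(r_i(J\alpha-m),\,J/n_i):J\in\mathbb Z,\ m\in\mathbb Z^k\}.$$
Their covolumes $r_i^k/n_i$ tend to $1/\kappa$, and their duals are
$$L_i^*=\{(q/r_i,\ n_i(b-\langle q,\alpha\rangle)):q\in\mathbb Z^k,\ b\in\mathbb Z\}.$$
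By (3), a nonzero vector $(\lambda,\tau)$ of either lattice satisfies $|\lambda|^k|\tau|\ge c'$, with $c'>0$ fixed, unless $J=0$ or $q=0$ respectively. In those cases its length is at least $\min(r_i,n_i)$, which tends to infinity. By Mahler's theorem (A4), we may assume that $L_i\to L$, and then $L_i^*\to L^*$. All nonzero vectors of $L$ and $L^*$ satisfy $|\lambda|^k|\tau|\ge c'$. Thus $L$ satisfies the hypotheses of Theorem 1.

We may also assume that the cosets $(r_i(\beta_i-u_i),0)+L_i$ converge to a coset $\gamma+L$. Choose an open orthant $\mathcal O\subset\mathbb R^k$ pointing from $u$ into the box $U_l$. Let $(\lambda,\tau)\in\gamma+L$ with $\lambda\in\mathcal O$ and $0<\tau<1$, and approximate it by points $(\lambda_i,\tau_i)$ of the cosets. For large $i$, the point $u_i+\lambda_i/r_i$ is interior to $U_l$. It is the parameter of the ray $J=n_i\tau_i$, which belongs to the block.

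Write $T=T(u)$. By (4) and (6), the nonzero function $G:=F\circ T\in\mathcal B(T^{\mathsf T}\Sigma)$ vanishes on
$$(\Lambda_\gamma\times\mathbb Z)\cap\mathcal K,\qquad\mathcal K:=\mathcal O\times(-\infty,0).$$

*Step 4: removal of the orthant.* By Lemma 1, choose $\eta>0$ with $\Sigma_\eta\subset\{\|z\|<1/2\}$ and $\kappa(\Sigma_\eta)<\kappa$. Then choose $\delta>0$ with $T^{\mathsf T}\Sigma+[-2\delta,2\delta]^d\subset T^{\mathsf T}\Sigma_\eta$.

Apply Lemma 2, and translate each $G_i$ by its maximum point with the last coordinate rounded to an integer. A subsequence converges to a nonzero function $G'$. These translations preserve $\mathbb Z$ and move $\gamma$ in the compact group $\mathbb R^d/L$, while the translated orthants exhaust $\mathbb R^d$. Hence $G'$ vanishes on all of $\Lambda_{\gamma'}\times\mathbb Z$ for some $\gamma'$.

Multiply $G'$ by a nonzero Schwartz function in $\mathcal B([-\delta,\delta]^d)$. The product is $\hat f$, where $f\in C_c^\infty(\mathbb R^d)$ is nonzero and supported in $T^{\mathsf T}\Sigma_\eta$.

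*Step 5: reduction to sections.* For $t\in\mathbb R$ put $h_t(a):=\sum_{m\in\mathbb Z}f(a,t+m)$. Poisson summation gives
$$\hat h_t(\lambda)=\sum_{s\in\mathbb Z}\hat f(\lambda,s)\,e(st)=0,\qquad\lambda\in\Lambda_{\gamma'}.$$
The support of $h_t$ lies in $E_{\Sigma_\eta}(u,t)$, whose measure is less than $\kappa$. So $h_t=0$ by Theorem 1. The terms of $h_t$ have disjoint supports by Lemma 1, and therefore $f=0$. This contradiction completes the proof. ∎

## 3. The Number of Rays

### 3.1. Stability of Every Window

**Theorem 2.** *Fix an atlas, a badly approximable $\alpha$, a support $\Omega$ and $\kappa>\kappa(\Omega)$. There are $K$ and $M_0$ such that (1) holds, with weights $w(rv_J)=|r|^k/N$, for every even $M\ge M_0$ and every window of length*
$$N\ge\kappa\,(M/2)^k.$$

If a direction occurs more than once, its weights are added.

*Proof.* Let $\mu$ be the $M\mathbb Z^d$-periodic extension of the sum of $\mu_{M/2}$ and Lebesgue measure on $\mathfrak C_M$. Then $M^d\mathcal E(\boldsymbol x)=\int_{Q_M}|X|^2d\mu$.

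By (A2), $|X|^2\le C|X|^2*|\phi|$ for a fixed Schwartz function $\phi$. Integrating against $\mu$ over a period and using Lemma 3 gives the upper bound in (1). This argument applies to every image whose pixels lie in $Q_M$.

For the lower bound, choose $\delta>0$ such that $\Omega_\delta$ is a support with $\kappa(\Omega_\delta)<\kappa$. We claim that
$$\|F\|_\infty^2\le C\int_{\mathbb R^d}|F|^2d\mu\tag{7}$$
for all Schwartz functions $F\in\mathcal B(\Omega_\delta)$. By periodicity of $\mu$, we may assume that $|F|$ attains its maximum at some $\zeta\in Q_M$. If $\|\zeta\|\le M/2+2d$, Proposition 1 applies. Otherwise we are in the polar case, and $\mathfrak C_M$ contains an open unit ball centered within distance $\sqrt d$ of $\zeta$. The integral of $|F|^2$ over this ball is at least $C^{-1}\|F\|_\infty^2$, by compactness (A1) and analyticity. This proves (7).

Fix a Schwartz function $\psi\in\mathcal B(\{|z|\le\delta\})$ with $\psi(0)=1$. Applying (7) to $F=X\,\psi(\cdot-\zeta)$ gives
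$$|X(\zeta)|^2\le C\int_{\mathbb R^d}|X(\xi)|^2|\psi(\xi-\zeta)|^2d\mu(\xi).$$
Integrate over $\zeta\in Q_M$. Since $X$ and $\mu$ are periodic, the result is
$$M^d\|\boldsymbol x\|_2^2\le C\|\psi\|_2^2\int_{Q_M}|X|^2d\mu.\qquad∎$$

### 3.2. A Lower Bound for Arbitrary Rays

Now let $\mathfrak V_i$ be arbitrary finite sets of directions, and assume that
$$M_i\to\infty,\qquad K_\Omega(\mathfrak V_i,M_i)<K<\infty.\tag{8}$$
Fix a box $U_l$ of an atlas. Let $\mathfrak U_i$ be the set of interior points of $U_l$ whose directions belong to $\mathfrak V_i$.

**Lemma 4.** *Assume (8). Let $u_i\to u$, with $u$ interior to $U_l$, and let $r_i\in\mathbb Z+\frac12$ with $r_i/M_i\to\vartheta\in(0,\frac12)$. Let $\Lambda$ be the set of subsequential limits of points $\lambda_i\in r_i(\mathfrak U_i-u_i)$. For every $t$, there is a separated set $\Lambda'\subset\Lambda$ such that*
$$\|h\|_2^2\le C\sum_{\lambda\in\Lambda'}|\hat h(\lambda)|^2,\qquad h\in L^2(E_{\Omega^\circ}(u,t)).$$

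*Proof.* Choose weights realizing (1), and let $\mu_i$ be the periodic measure with $M_i^d\mathcal E(\boldsymbol x)=\int_{Q_{M_i}}|X|^2d\mu_i$ formed from these weights and the corner set.

For $f\in C_c^\infty(\Omega^\circ)$ and $\zeta\in\mathbb R^d$, consider the image $x_p=M^{-d}f(p/M)\,e(\langle p,\zeta\rangle/M)$. It satisfies $M^d\|\boldsymbol x\|_2^2\to\|f\|_2^2$ and
$$X(\zeta+\xi)=\sum_{m\in\mathbb Z^d}\hat f(\xi+Mm)=\hat f(\xi)+O(M^{-2d}),\qquad\xi\in Q_M.$$
Take one $f$ with $\hat f(0)=1$ and let $\zeta$ vary. The upper bound in (1) shows that the $\mu_i$-measures of unit balls are uniformly bounded for large $i$.

Consequently, the measures $\mu_i$, recentered at $\zeta_i=r_i\Phi(u_i)$, have a vague subsequential limit $\mu_\infty$ with the same bound. The lower bound in (1) passes to the limit:
$$\|f\|_2^2\le K\int|\hat f|^2d\mu_\infty,\qquad f\in C_c^\infty(\Omega^\circ).\tag{9}$$
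Since $\vartheta<\frac12$, the corner set and the other periods recede to infinity. A sample at bounded distance from $\zeta_i$ has the form $(r_i+s)\Phi(u_i+\lambda/r_i)$, with $s\in\mathbb Z$ and $\lambda\in r_i(\mathfrak U_i-u_i)$ both bounded. By (4), $\mu_\infty$ is therefore supported in $T(\Lambda\times\mathbb Z)$, where $T=T(u)$.

Let $h\in C_c^\infty(E_{\Omega^\circ}(u,t))$, and split it as $h=\sum_m h_m$ according to the disjoint open sets in (5). Choose $g\in C_c^\infty(-\frac12,\frac12)$ with $\|g\|_2=1$, supported so close to zero that
$$\tilde f(a,t'):=\sum_m h_m(a)\,g(t'-t-m)$$
is supported in $T^{\mathsf T}\Omega^\circ$. The function $f(z):=j(u)\tilde f(T^{\mathsf T}z)$ satisfies
$$\|f\|_2^2=j(u)\|h\|_2^2,\qquad\hat f(T(\lambda,s))=\hat h(\lambda)\,\hat g(s)\,e(-st)\quad(s\in\mathbb Z).$$
By Parseval's identity, $\sum_{s\in\mathbb Z}|\hat g(s)|^2=1$. Hence (9) gives
$$\|h\|_2^2\le C\sum_{n\in\mathbb Z^k}\ \sup_{\Lambda\cap(n+[0,1]^k)}|\hat h|^2,$$
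with $C$ independent of $h$ and $g$.

Let $\Lambda'$ be a maximal $\eta$-separated subset of $\Lambda$, where $\eta<1$. By the mean value theorem and (A2), the right-hand side is at most $C\sum_{\Lambda'}|\hat h|^2+C\eta^2\|h\|_2^2$. For small $\eta$ the last term is absorbed on the left. The inequality extends to $L^2$ by density and (A2). ∎

**Theorem 3.** *Under (8), every open set $O$ of directions satisfies*
$$\liminf_{i\to\infty}\frac{\#(\mathfrak V_i\cap O)}{(M_i/2)^k}\ge\int_O\rho_{\Omega^\circ}(v)\,dv.$$
*If the $\mathfrak V_i$ are windows of length $N_i$ for a fixed atlas and a fixed badly approximable increment, then $\liminf N_i/(M_i/2)^k\ge\kappa(\Omega^\circ)$.*

*Proof.* Let $P$ be a half-open cube whose closure is interior to a box, and let $b_P$ be the minimum of $j\cdot(\rho_{\Omega^\circ}\circ\Phi)$ on this closure. Take $r_i$ as in Lemma 4. Suppose that, for some $D<b_P$ and infinitely many $i$,
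$$\#(\mathfrak U_i\cap P)\le D\,r_i^k|P|.$$
Divide $P$ into $2^k$ equal cubes, keep one with the fewest points, and repeat until the side lies in $[1/r_i,2/r_i)$. Let $u_i$ be the center of the last cube. After the map $u'\mapsto r_i(u'-u_i)$, the chosen cubes contain the origin and have sides $2^n\ell_i$, with $1\le\ell_i<2$. The $n$th cube contains at most $D(2^n\ell_i)^k$ points.

Along a diagonal subsequence, $u_i\to u$, and each of these cubes converges together with its points. The set $\Lambda$ of Lemma 4 then has at most $D|P'|$ points in some arbitrarily large open cubes $P'$. But Lemma 1 provides $t$ with $|E_{\Omega^\circ}(u,t)|>D$. This contradicts Lemma 4 and Landau's theorem (A3).

Letting $D\to b_P$ and $\vartheta\to\frac12$, we obtain
$$\liminf_i\frac{\#(\mathfrak U_i\cap P)}{(M_i/2)^k}\ge b_P|P|.\tag{10}$$
Sum (10) over finitely many disjoint dyadic cubes that $\Phi$ maps into $O$. By lower semicontinuity, these lower sums approach the stated integral.

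In particular, $N_i\to\infty$ for windows, and (A4) gives $\#(\mathfrak U_i\cap P)/N_i\to|P|$. Then (10) yields $\liminf N_i/(M_i/2)^k\ge b_P$. By lower semicontinuity, $\sup_Pb_P=\kappa(\Omega^\circ)$. ∎

For a regular support, Theorems 2 and 3 show that $\kappa(\Omega)(M/2)^k$ is the sharp threshold for windows. We next choose the atlas so as to reach the lower bound for arbitrary rays. Adapting the angular density of a golden angle sequence to the field of view was proposed in [16].

**Corollary 1.** *Let $\Omega$ be a regular support, let $\alpha$ be badly approximable, and let $\varepsilon\in(0,1)$. Put*
$$N_{\min}(M):=(M/2)^k\int\rho_\Omega(v)\,dv.$$
*There is an atlas for which $K_\Omega$ is uniformly bounded over all sufficiently large even $M$ and all windows of length at least $(1+\varepsilon)N_{\min}(M)$. For any sets $\mathfrak V_M$ of at most $(1-\varepsilon)N_{\min}(M)$ directions, $K_\Omega(\mathfrak V_M,M)\to\infty$.*

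*Proof.* The second assertion follows from Theorem 3. For the first, parametrize the directions by $d$ faces of the cube $[-1,1]^d$, projected radially in the polar case. Let $\varrho$ be $\rho_\Omega$ times the Jacobian of this parametrization. It is bounded and upper semicontinuous on each face, so its upper dyadic sums converge to its integral.

We may therefore divide the faces into closed cubes $P_l$ and choose $b_l>\max_{P_l}\varrho$ so that
$$B:=\sum_l b_l|P_l|<(1+\varepsilon)\int\rho_\Omega\,dv.$$
Cut $[0,1]^k$ into slabs $U_l$ of volume $b_l|P_l|/B$. Map $U_l$ affinely onto $P_l$, and follow this by the parametrization. For this atlas, $j\rho_\Omega=B\varrho/b_l<B$ on $U_l$. Hence $\kappa(\Omega)\le B$, and Theorem 2 applies. ∎

### 3.3. Other Increments and Equally Spaced Rays

**Theorem 4.** *Fix an atlas and a support $\Omega$.*

*(a) Suppose that $\alpha$ is not badly approximable. For every $\kappa>0$ there are $M_i\to\infty$ such that $K_\Omega(\mathfrak V_i,M_i)\to\infty$ for any windows $\mathfrak V_i$ of length $N_i=\lceil\kappa(M_i/2)^k\rceil$.*

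*(b) Let $d=2$, and let $\mathfrak V_i$ have the equally spaced parameters $\{\beta_i+J/N_i\}$, $0\le J<N_i$. If (8) holds, then*
$$\liminf_i\frac{N_i}{M_i/2}\ge\operatorname{diam}E_{\Omega^\circ}(u,t)$$
*for every $u$ interior to a box and every $t$ for which this set is nonempty.*

*Proof.* Fix an interior $u$ and $t$ with $E:=E_{\Omega^\circ}(u,t)\neq\emptyset$. We first show that (8) is impossible if there are $r_i$ as in Lemma 4 and $q_i\in\mathbb Z^k$ such that

- $q_i/r_i\to q$, where $q\ne0$ and $q\in E-E$;
- the numbers $\langle q_i,u'\rangle$, $u'\in\mathfrak U_i$, lie modulo one in an arc of length $o(1)$.

Apply Lemma 4 with $u_i=u$. After passing to a subsequence, $\Lambda\subset\{\lambda:\langle q,\lambda\rangle\in c+\mathbb Z\}$ for some $c$. Take a nonzero smooth $h_0$ such that its support and the translate of its support by $q$ are disjoint subsets of $E$. The nonzero function $h:=h_0-e(c)h_0(\cdot-q)$ has
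$$\hat h(\lambda)=\hat h_0(\lambda)\big(1-e(c-\langle q,\lambda\rangle)\big),$$
which vanishes on $\Lambda$. This contradicts Lemma 4.

(a) Since the second condition in (3) fails, there are $q_i\in\mathbb Z^k$ with $|q_i|\to\infty$ and $|q_i|^k\operatorname{dist}(\langle q_i,\alpha\rangle,\mathbb Z)\to0$. (If $\langle q,\alpha\rangle\in\mathbb Z$ for some $q\ne0$, take multiples of $q$.) We may assume that $q_i/|q_i|$ converges.

The set $E-E$ contains a closed ball about zero, of radius $\eta>0$ say. Choose $r_i\in\mathbb Z+\frac12$ with $|q_i|/r_i\to\eta$, and put $M_i:=4r_i$. Then $N_i\operatorname{dist}(\langle q_i,\alpha\rangle,\mathbb Z)\to0$, so both conditions above hold. Thus (8) fails along every subsequence.

(b) Otherwise, along a subsequence, $2N_i/M_i\to\kappa<q$ for some $q\in E-E$. Theorem 3 gives $\kappa>0$. Take $q_i:=N_i$ and $r_i\in\mathbb Z+\frac12$ with $N_i/r_i\to q$. Then $r_i/M_i\to\kappa/(2q)\in(0,\frac12)$, and $q_iu'$ is constant modulo one on $\mathfrak U_i$. This contradicts (8). ∎

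## 4. Consequences for Image Reconstruction

### 4.1. Explicit Thresholds

In the following examples the proportions of the object are fixed as $M\to\infty$. A threshold is a count such that $1+\varepsilon$ times as many rays are stable and $1-\varepsilon$ times as many are not.

*A square on the GALFD.* Let $\Omega=[-a,a]^2$, $a<\frac12$, so that its side is $n=2aM$ pixels. For $v=(c,1)$ with $|c|\le1$, the aliased sections project injectively into $[-a,a]$, and the central section projects onto it. Thus $\rho_\Omega=\rho_{\Omega^\circ}=2a$. The GALFD has $j=\pi(1+c^2)$, so its threshold is $\pi n$ rays.

If the golden increment is applied to the slope instead of the angle, each half of $[0,1]$ is mapped affinely onto a face and $j=4$. The threshold then falls to $2n=N_{\min}$. The algorithm of [1] accepts arbitrary slopes, so it applies to this domain unchanged.

*A disk and a ring on the polar domain.* Here $j=\pi$. For a disk of diameter $n$ pixels, the golden angle threshold is $\pi n/2$. This is the classical count for equally spaced rays, although the golden angle gaps are unequal.

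For a ring of outer diameter $n$ and thickness $b$ pixels, the longest section is tangent to the inner circle. The golden angle threshold is therefore
$$\pi\sqrt{b(n-b)}=N_{\min}.$$
Equally spaced rays still need $\pi n/2$, by Theorem 4(b). The ratio of the two counts is about four for $b=n/64$, and it is unbounded as $b/n\to0$.

*Three dimensions.* For a ball of diameter $n$ voxels in the polar case, $N_{\min}=\pi^2n^2/8$. This is $\pi/4$ times the count $\pi n^2/2$ obtained by assigning a square Nyquist cell to each end of each ray.

In the linogram case, map three equal slabs of $[0,1]^2$ affinely onto three faces of the cube, so that $j=12$. A cubic support of side $n<M$ voxels has $\rho_\Omega\le(n/M)^2$. With the golden means as increment, every window of $(3+\varepsilon)n^2$ rays is then stable.

### 4.2. Nonnegative Images with Unknown Support

Least squares reconstruction on $\mathbb I_M(\Omega)$ requires $\Omega$ to be known. Matei and Meyer [17] used positivity to dispense with such knowledge for quasicrystals. In our setting, the densely sampled center of the domain locates the support. For data $Y$ on a window, put
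$$\|Y\|_*^2:=\sum_{r,J}\frac{|r|^k}{N}\big(M^{-d}+|r|^{-d-1}\big)|Y(rv_J)|^2.$$
The coefficients sum to at most $1+\pi^2$. Noise with mean square $\sigma^2$ per sample therefore has expected squared norm at most $(1+\pi^2)\sigma^2$.

**Theorem 5.** *In the linogram case, assume the hypotheses of Theorem 2, and let $\Omega_0\supset\Omega$ be any support. There are $C$ and $M_0$ such that, for every even $M\ge M_0$ and every window of length $N\ge\kappa(M/2)^k$,*
$$\|\boldsymbol x'-\boldsymbol x\|_2\le C\|X'-X\|_*$$
*for all nonnegative $\boldsymbol x\in\mathbb I_M(\Omega)$ and $\boldsymbol x'\in\mathbb I_M(\Omega_0)$.*

In particular, minimizing the $\|\cdot\|_*$ residual over the nonnegative images in $\mathbb I_M(\Omega_0)$ recovers $\boldsymbol x$ with error at most $2C$ times the norm of the noise. This convex program does not involve $\Omega$.

*Proof.* Put $\boldsymbol y:=\boldsymbol x'-\boldsymbol x$, with transform $Y$. Then $\|Y\|_\infty\le\|\boldsymbol y\|_1\le M^{d/2}\|\boldsymbol y\|_2$. Choose $\delta>0$ so that $\Sigma:=(\Omega_0)_\delta$ is a support and $\kappa(\Omega_\delta)<\kappa$. Take $\kappa_0>\max(\kappa,\kappa(\Sigma))$ and $R:=(\kappa/\kappa_0)^{1/k}M/2$, so that $N\ge\kappa_0R^k$.

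Let $\|\zeta\|\le R/2$, and put $F:=Y\psi(\cdot-\zeta)\in\mathcal B(\Sigma)$, with $\psi$ as in the proof of Theorem 2. If $|F|$ attains its maximum in $\{\|\xi\|\le R\}$, Proposition 1 gives
$$|Y(\zeta)|^2\le C\int|F|^2d\mu_R\le C(1+|\zeta|)^{d+1}\|Y\|_*^2.$$
Otherwise the rapid decay of $\psi$ gives $|Y(\zeta)|\le\|F\|_\infty\le CM^{-d}\|Y\|_\infty$. In both cases,
$$|Y(\zeta)|\le C(1+|\zeta|)^{(d+1)/2}\|Y\|_*+CM^{-d/2}\|\boldsymbol y\|_2.\tag{11}$$

Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$, equal to zero on $\Omega$ and to one on $\Omega_0\setminus\Omega_\delta$. The image $y'_p:=\chi(p/M)y_p=\chi(p/M)x'_p$ is nonnegative. Therefore
$$\|\boldsymbol y'\|_2\le\sum_py'_p=\int\hat\chi(\zeta)Y(-\zeta)\,d\zeta\le C\|Y\|_*+CM^{-d/2}\|\boldsymbol y\|_2.$$
Here we used (11) for $\|\zeta\|\le R/2$ and the rapid decay of $\hat\chi$ elsewhere.

The image $\boldsymbol y-\boldsymbol y'$ belongs to $\mathbb I_M(\Omega_\delta)$. Apply to it the lower bound of Theorem 2, and apply the upper bound to $\boldsymbol y'$. This gives
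$$\|\boldsymbol y-\boldsymbol y'\|_2\le C\mathcal E(\boldsymbol y)^{1/2}+C\mathcal E(\boldsymbol y')^{1/2}\le C\|Y\|_*+C\|\boldsymbol y'\|_2.$$
Hence $\|\boldsymbol y\|_2\le C\|Y\|_*+CM^{-d/2}\|\boldsymbol y\|_2$. For large $M$ the last term is absorbed on the left. ∎

## 5. Conclusions

For a fixed regular support, we found the sharp asymptotic number of golden angle rays needed for stable inversion. With a suitable angular density, it is arbitrarily close to the minimum over all sets of rays with the same radial nodes. The golden angle is usually chosen for its flexibility, but for thin planar objects it is also more efficient than equal spacing.

Above the threshold, the linogram normal equations on $\mathbb I_M(\Omega)$ have bounded condition number. The conjugate gradient method then reaches relative accuracy $\epsilon$ with $O(\log(1/\epsilon))$ forward and adjoint transforms, independently of the resolution.

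The constants were obtained by compactness and are not explicit. They depend on the support, the atlas, the increment and the margin above the threshold. We have not treated the threshold itself, supports whose geometry refines with $M$, or the additional encoding provided by multiple coils.

## Appendix A. Standard Facts

**(A1)** Functions in $\mathcal B(\Sigma)$ are entire of exponential type, and all their derivatives are bounded on real space. The space is invariant under translations and under $F\mapsto\overline{F(-\,\cdot)}$. Its unit ball is compact under locally uniform convergence. In one variable, a nonzero $F\in\mathcal B(\Sigma)$ satisfies
$$\int_{\mathbb R}\frac{\log|F(s)|}{1+s^2}\,ds>-\infty,$$
and it cannot vanish on all of $\mathbb Z+\frac12$ if $\Sigma\subset(-\frac12,\frac12)$. See [10, 18].

**(A2)** There is a Schwartz function $\phi$, depending only on $\Sigma$, such that $F=F*\phi$ for all $F\in\mathcal B(\Sigma)$. By the Cauchy–Schwarz inequality, $|F|^2\le C|F|^2*|\phi|$ and $|\nabla F|^2\le C|F|^2*|\nabla\phi|$. Consequently, for $h$ supported in a fixed bounded subset of $\mathbb R^k$,
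$$\sum_{n\in\mathbb Z^k}\ \sup_{n+[-1,2]^k}\big(|\hat h|^2+|\nabla\hat h|^2\big)\le C\|h\|_2^2.$$

**(A3)** *Landau's theorem* [19]. Let $E\subset\mathbb R^k$ be bounded and open, and let $\Lambda$ be separated. If $\|h\|_2^2\le C\sum_\Lambda|\hat h|^2$ for all $h\in L^2(E)$, then
$$\liminf_{\ell\to\infty}\ \inf_a\ \ell^{-k}\,\#\big(\Lambda\cap(a+(0,\ell)^k)\big)\ge|E|.$$

*The Beurling–Kahane theorem* [10, 12]. Let $S\subset\mathbb R$ be separated, and let $I$ be an interval with
$$\limsup_{\ell\to\infty}\ \sup_b\ \ell^{-1}\#(S\cap[b,b+\ell])<|I|.$$
Then every sequence in $\ell^2(S)$ equals $\hat g|_S$ for some $g\in L^2(I)$.

**(A4)** *Mahler's theorem* [20]. A sequence of lattices with bounded covolumes, whose nonzero vectors are uniformly bounded away from zero, has a convergent subsequence.

*Weyl's theorem* [13]. If $1,\alpha_1,\dots,\alpha_k$ are rationally independent, as (3) implies, then the points $\{\beta+J\alpha\}$, $0\le J<N$, become equidistributed as $N\to\infty$, uniformly in $\beta$.

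## Appendix B. Simple Quasicrystals

We prove Theorem 1 by the duality argument of [11]; see also [21]. Suppose that $h(a_0)\ne0$. Put $A:=a_0-\operatorname{supp}h$ and
$$S:=\{\sigma:(a,\sigma)\in L^*\text{ for some }a\in A\}.$$
Then $0\in S$. The set $(A-A)\times[-1,1]$ contains finitely many nonzero vectors of $L^*$, and none has last coordinate zero. Hence $S$ is separated, and each $\sigma\in S$ comes from a unique $a$.

Choose nonnegative smooth compactly supported functions $\chi\ge\mathbf 1_A$ and $\omega\ge\mathbf 1_{[0,1]}$ with $\int\chi\int\omega<\kappa$. Poisson summation gives
$$\frac{\#(S\cap[b,b+\ell])}{\ell}\le\frac1\ell\sum_{(a,\sigma)\in L^*}\chi(a)\,\omega\Big(\frac{\sigma-b}{\ell}\Big)=\frac1\kappa\sum_{(\lambda,\tau)\in L}\hat\chi(\lambda)\,\hat\omega(\ell\tau)\,e(-b\tau).$$
Every nonzero vector of $L$ has $\tau\ne0$. By dominated convergence, the right-hand side tends to $\kappa^{-1}\int\chi\int\omega<1$ as $\ell\to\infty$, uniformly in $b$.

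Apply the Beurling–Kahane theorem on a sufficiently long compact subinterval of $(0,1)$, and mollify. This gives $g\in C_c^\infty(0,1)$ with $\hat g(0)=1$ and $\hat g=0$ on $S\setminus\{0\}$. A second Poisson summation yields
$$0=\sum_{(\lambda,\tau)\in\gamma+L}\hat h(\lambda)\,e(\langle a_0,\lambda\rangle)\,g(\tau)=\kappa\sum_{(a,\sigma)\in L^*}h(a_0-a)\,\hat g(\sigma)\,e(\langle\gamma,(a,\sigma)\rangle)=\kappa\,h(a_0),$$
which is a contradiction. ∎
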